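\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\bP}{\mathbb{P}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\One}{\mathbf{1}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\Sr}{S^{\mathrm{rand}}}
\newcommand{\Cr}{\hat C_{\mathrm{rand}}}
\newcommand{\up}{\upsilon}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\title{A Short Proof of Localized Coverage for\\ Kernel-Based Conditional Conformal Prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kernel-based conformal methods calibrate a score cutoff by regularized quantile regression. The main theorem of \citet{liu2025} expresses the coverage of one such method, SpeedCP, conditionally on a noisy copy of the test embedding. Its proof passes through Lagrangian duality and a stationarity identity in a reproducing kernel Hilbert space. We give a proof that needs neither: it rests on one inequality between two fits and one expectation. The printed formula is false, as we show by example. It becomes true once the coefficients are evaluated at the true test score and normalized consistently. We prove this corrected formula under exchangeability alone, allowing data-dependent embeddings, singular kernel matrices and tied scores. The same argument determines exactly when the companion group-conditional guarantee holds with equality.
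\end{abstract}

\section{Introduction}

Conformal prediction uses calibration data $(X_i,Y_i)_{i\in[n]}$ and a score function $S(x,y)$ to build a set that contains a new response $Y_{n+1}$ with probability $1-\alpha$. This probability is an average over the test input. Requiring it at every input leads to uninformative sets \citep{vovk2013,barber2021}, so one looks for intermediate guarantees. \citet{gibbs2025} obtain them by quantile regression over a class of covariate shifts, such as a reproducing kernel Hilbert space (RKHS). \citet{hore2025} condition on a random point drawn near the test input.

SpeedCP \citep{liu2025} combines these ideas in a latent space. Write $N=n+1$ and $S_i=S(X_i,Y_i)$, and let $Z_i=\hat\pi(X_i)$ be an embedding. The method imputes a value $t$ for the test score and fits a quantile regression with kernel $\psi$. From the coefficients $\hat\up_{t,i}\in[-\alpha,1-\alpha]$ it derives a randomized cutoff $\Sr$ and a prediction set $\Cr$. For $W'$ drawn from the density $\psi(Z_N,\cdot)$, Theorem~2.5 of that paper states that
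\begin{equation}\label{eq:printed}
\bP\big(Y_N\in\Cr(X_N)\mid W'=w\big)
=1-\alpha-\frac{2\,\bE\big[\sum_{i\in[N]}\hat\up_{\Sr,i}\,\psi(w,Z_i)\big]}{\bE[\psi(w,Z_N)]}.
\end{equation}

\emph{As printed, this identity is false}: its right side can be negative (Section~\ref{sec:examples}). Two corrections are needed. The factor $2$ belongs to another scaling of the objective, and becomes $1/N$ for coefficients in $[-\alpha,1-\alpha]$. Also, $\Sr$ must be replaced by the true score $S_N$. The original argument does work with $S_N$, and substitutes $\Sr$ only in the last sentence of the proof of its Lemma~C.1. We prove the identity with these two corrections and no added hypothesis.

The proof starts from the sign rule that SpeedCP tracks: a coefficient equals $1-\alpha$ when its residual is positive and $-\alpha$ when its residual is negative. Between two fits, a coefficient and its residual therefore never move in opposite directions. Summing this over the sample shows that the test coefficient is nondecreasing in the imputed score. It follows that the coverage probability given the data is $1-\alpha-\hat\up_{S_N,N}$, and the theorem is the kernel-weighted average of this fact.

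\paragraph{Contributions.}
\begin{itemize}
\item \textit{Proof:} We derive the localized coverage identity (Theorem~\ref{thm:local}) directly from the sign rule. The argument, in Appendices~\ref{app:key} and~\ref{app:local}, uses no duality theorem, Hilbert space or earlier coverage result.
\item \textit{Scope:} Exchangeability replaces independence, the embedding may be fitted on the $N$ inputs, and the solver need not treat the data symmetrically. Ties are handled exactly, also for group-conditional coverage (Theorem~\ref{thm:group}).
\item \textit{Correction:} No constant in place of $2$ makes \eqref{eq:printed} true. With the constant $1/N$ and unique coefficients, it holds up to an error of order $1/N$ (Proposition~\ref{prop:cutoff}).
\end{itemize}

\paragraph{Related Literature.}
The closest work is \citet{gibbs2025}. The randomized cutoff, the monotonicity of the test coefficient (their Theorem~4), and the plan of integrating out the randomization and then averaging over indices (their Proposition~4) are all theirs. We keep that plan and remove the convex duality and RKHS calculus used to carry it out. Appendix~\ref{app:related} compares the two arguments. Conditioning on $W'$ is due to \citet{hore2025}.

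The remaining tools are classical. Our inequality is an instance of the monotonicity of subgradients \citep[Section~24]{rockafellar1970}. Without the kernel term, the numbers $\alpha+\hat\up_{t,i}$ are the regression rank scores of \citet{gutenbrunner1992}. Solution paths governed by sign patterns appear in \citet{li2007} and \citet{rosset2007}. Proposition~\ref{prop:cutoff} is a stability estimate in the manner of \citet{bousquet2002}.

\section{Methods}

We treat the score function, the kernel, $\alpha\in(0,1)$ and $\lambda>0$ as fixed. If they are chosen on independent data, we condition on those data. Let $\psi$ be a symmetric positive semidefinite kernel on the latent space, and put $\Psi=(\psi(Z_i,Z_j))_{i,j\in[N]}$. Let $\Phi\in\bR^{N\times d}$ have rows $\phi(X_i)^\top$ for a feature map $\phi$. The main theorem concerns $\phi\equiv0$.

\subsection{Algorithm: The Randomized Cutoff}

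For a score vector $s\in\bR^N$, SpeedCP minimizes
\begin{equation}\label{eq:objective}
J(\up,\eta)=\sum_{i\in[N]}\ell_\alpha(r_i)+\frac{1}{2\lambda}\up^\top\Psi\up,
\qquad r=s-\Phi\eta-\frac1\lambda\Psi\up,
\end{equation}
where $\ell_\alpha(z)=\max\{(1-\alpha)z,-\alpha z\}$. The minimizers it tracks are specified by the \emph{sign rule}\footnote{See equations (7)--(8) and Appendix~B.2 of \citet{liu2025}. A zero residual is allowed to have a coefficient at an endpoint, as happens at change points of the path. The rule is part of the definition of the coefficients, since $J$ alone does not determine $\up$ when $\Psi$ is singular.}
\begin{equation}\label{eq:sign}
\up\in[-\alpha,1-\alpha]^N,\qquad \Phi^\top\up=0,\qquad
\up_i=\begin{cases}1-\alpha&\text{if }r_i>0,\\ -\alpha&\text{if }r_i<0.\end{cases}
\end{equation}
We call a pair $(\up,\eta)$ satisfying \eqref{eq:sign} a \emph{fit}, and $\up$ a \emph{coefficient vector}. A fit \emph{at $t$} is one for $s=(S_1,\dots,S_n,t)$. Appendix~\ref{app:fits} checks that fits exist and minimize $J$, and that coefficient vectors are preserved under limits.

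Let $\hat\up_{t,i}$ be the $i$th coefficient at $t$. If it is not unique, we take its least possible value, separately for each $i$. Draw $U\sim\mathrm{Unif}(-\alpha,1-\alpha)$ independently of the data, and set
\begin{equation}\label{eq:cutoff}
\Sr=\sup\{t:\hat\up_{t,N}<U\},\qquad
\Cr(X_N)=\{y:S(X_N,y)\le\Sr\}.
\end{equation}
Taking least values does not alter the method: every choice of fits gives the same cutoff (Lemma~\ref{lem:key}).

The sign rule also explains why the cutoff can be found by following a path. For a partition $(E,L,R)$ of $[N]$, say that a fit has \emph{pattern} $(E,L,R)$ if
\begin{equation}\label{eq:pattern}
r_i=0\ \text{ on }E,\qquad r_i\le0,\ \up_i=-\alpha\ \text{ on }L,\qquad r_i\ge0,\ \up_i=1-\alpha\ \text{ on }R.
\end{equation}

\begin{proposition}\label{prop:path}
If fits at two values of $t$ share a pattern, linear interpolation of $(\up,\eta)$ gives a fit at each intermediate $t$. If fits at two values of $\lambda$ share a pattern, linear interpolation of $(\up,\lambda\eta)$ gives a fit at each intermediate $\lambda$.
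\end{proposition}

When fits are unique, this recovers Propositions~2.1 and~2.2 of \citet{liu2025}. The coverage proofs do not use it.

\subsection{Coverage Under Covariate Shift}

\begin{assumption}\label{ass:exch}
The pairs in $\cD=(X_i,S_i)_{i\in[N]}$ are exchangeable.
\end{assumption}

\begin{assumption}\label{ass:sym}
The maps $\hat\pi$ and $\phi$ are fixed, or are computed from $X_1,\dots,X_N$ without regard to their order.
\end{assumption}

\begin{theorem}[Theorem 2.5 of \citealp{liu2025}, corrected]\label{thm:local}
Let Assumptions~\ref{ass:exch} and~\ref{ass:sym} hold, with $\phi\equiv0$. Suppose that each $\psi(z,\cdot)$ is a probability density with respect to a $\sigma$-finite measure $\nu$. Given $(\cD,U)$, draw $W'$ from $\psi(Z_N,\cdot)$, and put $p(w)=\bE[\psi(w,Z_N)]$. Then, for almost every $w$ under the law of $W'$,
\begin{equation}\label{eq:local}
\bP\big(Y_N\in\Cr(X_N)\mid W'=w\big)
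=1-\alpha-\frac{\bE\big[\sum_{i\in[N]}\hat\up_{S_N,i}\,\psi(w,Z_i)\big]}{N\,p(w)}.
\end{equation}
\end{theorem}

To see where the factor $2$ in \eqref{eq:printed} comes from, write the objective as $N^{-1}\sum_i\ell_\alpha(r_i)+\lambda_0\|g\|^2$, following \citet{gibbs2025}, with $g=\lambda_0^{-1}\sum_i c_i\psi(\cdot,Z_i)$. This is \eqref{eq:objective} divided by $N$, with $\lambda=2N\lambda_0$ and $\up_i/N=2c_i$. The first correction is thus a change of units. The second is a real change, though a small one.

\begin{proposition}\label{prop:cutoff}
In Theorem~\ref{thm:local}, suppose also that $\psi(z,z)\le1$ for all $z$ and that the coefficient vector at $S_N$ is almost surely unique. Replacing it in \eqref{eq:local} by a coefficient vector at $\Sr$ changes the right side by at most $1/(Np(w))$.
\end{proposition}

We turn to groups. Let $T$ assign each input a label in $[K]$. Examples are the dominant latent cluster $T(x)=\arg\max_k\pi_k(x)$ of a true mixture embedding $\pi$, and its estimate based on $\hat\pi$.

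\begin{theorem}\label{thm:group}
Let Assumptions~\ref{ass:exch} and~\ref{ass:sym} hold, with $\phi(x)=(\One\{T(x)=k\})_{k\in[K]}$. If $\bP(T(X_N)=k)>0$, then
\[
\bP\big(Y_N\in\Cr(X_N)\mid T(X_N)=k\big)\ge1-\alpha.
\]
Equality holds if and only if, almost surely, all coefficient vectors at $S_N$ agree on $\{i:T(X_i)=k\}$.
\end{theorem}

Theorem~2.6 and Corollary~C.3 of \citet{liu2025} assert equality without this condition. It can fail when there are ties, but it holds in the usual settings.

\begin{proposition}\label{prop:unique}
Under Assumptions~\ref{ass:exch} and~\ref{ass:sym}, the coefficient vector at $S_N$ is almost surely unique in each of the following cases:
\textup{(a)} $\Psi$ is almost surely nonsingular;
\textup{(b)} the law of $S_N$ given $X_1,\dots,X_N,S_1,\dots,S_n$ is almost surely atomless.
\end{proposition}

\section{Examples}\label{sec:examples}

Both examples use i.i.d.\ data, the identity embedding, $\lambda=1$, and $\psi(z,w)=\exp(-\gamma\|z-w\|^2)$ with $\gamma$ chosen to make $\psi(z,\cdot)$ a Lebesgue density.

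\paragraph{The Printed Identity.}
Let $\phi\equiv0$, and let the scores be uniform on $[N,N+1]$. Since $|(\Psi\up)_i|<N$, every calibration residual is positive. So $\hat\up_{t,i}=1-\alpha$ for all $t$ and all $i\le n$. Put $b=(1-\alpha)\sum_{i\le n}\Psi_{Ni}$. Then $r_N=t-b-\up_N$, and \eqref{eq:sign} forces $\up_N$ to be the point of $[-\alpha,1-\alpha]$ nearest to $t-b$. Hence
\[
\Sr=b+U<N,\qquad \hat\up_{\Sr,N}=U,
\]
and the coverage is $0$. As $\bE U=\frac12-\alpha$, the right side of \eqref{eq:printed}, with a constant $c$ in place of $2$, equals
\[
1-\alpha-c\big(N(1-\alpha)-\tfrac12\big).
\]
For $N=10$ and $\alpha=0.1$, the printed constant gives $-16.1$, and the value $0$ requires $c=9/85$.

Now let the scores be uniform on $[-N-1,-N]$. The same calculation gives calibration coefficients $-\alpha$, coverage $1$, and right side $1-\alpha+c(N\alpha-\frac12)$. This requires $c=1/5$, so no constant serves both cases. Nor does it help to read the expectations as conditional on $W'$: we may take the $X_i$ constant, and then $W'$ is independent of $(\cD,U)$.

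At the true scores, all $N$ coefficients equal $1-\alpha$ in the first case and $-\alpha$ in the second. So \eqref{eq:local} gives $0$ and $1$, as it should. With $c=1/N$ the error in both cases is $1/(2N)$, which shows that the order in Proposition~\ref{prop:cutoff} is sharp.

\paragraph{Tied Scores.}
Let $\alpha=\frac12$ and let all scores be $0$. Let $X_i$ be uniform on the two vertices of the simplex in $\bR^2$, each forming a group, with $\phi$ as in Theorem~\ref{thm:group}. With probability $2^{-n}$ the test point is alone in its group, and $\Phi^\top\up=0$ forces $\up_N=0$. Otherwise $X_j=X_N$ for some $j\le n$. Then $\up=\frac12(e_j-e_N)$ and $\eta=0$ form a fit, so $\hat\up_{S_N,N}=-\frac12$. By Lemma~\ref{lem:key}, the coverage in each group is $1-2^{-n-1}$, which exceeds $\frac12$.

When $\phi\equiv0$, this $\up$ is still a coefficient vector, and so is $0$. The marginal coverage again exceeds $\frac12$, while inserting $0$ in \eqref{eq:local} would give $\frac12$. The least values in Theorem~\ref{thm:local} therefore cannot be replaced by an arbitrary coefficient vector.

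\section{Limitations and Future Directions}

(1) Theorem~\ref{thm:local} identifies the coverage gap but does not make it small. The first example shows that without an intercept the coverage can be $0$. (2) Hyperparameters tuned on the calibration scores alone break the symmetry between calibration and test points, and are not covered. (3) All probabilities average over the calibration sample. A guarantee conditional on that sample would need a concentration argument as well.

\appendix
\section*{Appendix}

\section{Notation and Related Work}

\subsection{Notation}
We write $[N]=\{1,\dots,N\}$, let $e_i$ be the $i$th coordinate vector, and set $\sup\emptyset=-\infty$. The kernel, the score function, the procedures producing $\hat\pi$ and $\phi$, and the choice of vector in Proposition~\ref{prop:cutoff} are taken to be measurable.

\subsection{Related Work on Coverage Proofs}\label{app:related}

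The simplest earlier argument we know is that of \citet{gibbs2025}, as adapted in Appendices B.2, C.1 and C.2 of \citet{liu2025}. It has five steps.
\begin{enumerate}
\item Introduce slack variables and a Lagrangian, derive the dual program, and invoke strong duality.
\item Prove that the test coefficient is monotone by comparing values of the dual objective.
\item Integrate out $U$ and average over indices, against a weight $f$ in the RKHS.
\item Use stationarity in the direction $f$ to rewrite that average as an RKHS inner product.
\item Identify conditioning on $W'=w$ with the weight $f=\psi(w,\cdot)$, and expand the inner product by the reproducing property.
\end{enumerate}
Inequality \eqref{eq:key} below replaces steps 1 and 2. Step 4 and the expansion in step 5 undo each other, so we omit both. The weight then need not belong to any function class, and an embedding fitted to the sample needs no separate treatment. Our one addition is a limit, which handles the boundary event $S_N=\Sr$. The second example of Section~\ref{sec:examples} shows that this event cannot be ignored.

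The later treatments we know also work with the dual program. These include \citet{gibbs2025b}, whose Proposition~3.1 is a related comparison between the signs of coefficients and of leave-one-out residuals, and the weighted extension of \citet{shen2026}.

\section{Computational Details}

\subsection{Existence and Limits of Fits}\label{app:fits}

These checks show that the method is well defined.

\paragraph{Existence.}
If $\phi\equiv0$, maximize $s^\top\up-\up^\top\Psi\up/(2\lambda)$ over the cube $[-\alpha,1-\alpha]^N$. The $i$th partial derivative is $r_i$, so a maximizer satisfies \eqref{eq:sign}. For general $\phi$, add the constraint $\Phi^\top\up=0$, which $\up=0$ satisfies. Let $\eta$ be its Lagrange multiplier, which exists because all constraints are affine. (The function maximized is the usual dual objective. We need only that it attains its maximum.)

\paragraph{Optimality.}
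Let $(\up,\eta)$ be a fit and $(\up',\eta')$ any pair. Then $\ell_\alpha(r_i)=\up_ir_i$ and $\ell_\alpha(r_i')\ge\up_ir_i'$. Summing and using $\Phi^\top\up=0$ gives
\[
J(\up',\eta')-J(\up,\eta)\ge\frac{1}{2\lambda}(\up'-\up)^\top\Psi(\up'-\up)\ge0.
\]

\paragraph{Limits.}
On the cube, the last condition in \eqref{eq:sign} is equivalent to the closed condition $\ell_\alpha(r_i)=\up_ir_i$. So, for $\phi\equiv0$, the pairs $(s,\up)$ with $\up$ a coefficient vector for $s$ form a closed set. This remains true for general $\phi$: each of the finitely many patterns \eqref{eq:pattern} defines a polyhedron of triples $(s,\up,\eta)$, and a projection of a polyhedron is closed. In particular, the least values $\hat\up_{t,i}$ are attained.

\paragraph{Measurability.}
The set of $(s,\Psi,\Phi)$ admitting a fit with $\up_i\le c$ is a projection of a closed Euclidean set, so it is $\sigma$-compact. The least values are therefore Borel functions. By the monotonicity proved below, the supremum in \eqref{eq:cutoff} can be taken over rational $t$.

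\subsection{Proof of Proposition~\ref{prop:path}}
For a fixed pattern, the conditions on a fit are affine equalities and inequalities in $(t,\up,\eta)$, so convex combinations preserve them. When $\lambda$ varies instead, replace $r$ by $\lambda r=\lambda s-\Phi(\lambda\eta)-\Psi\up$. This vector has the same signs as $r$ and is linear in $(\lambda,\up,\lambda\eta)$. \qed

\section{Theoretical Proofs}

Let $A=\{Y_N\in\Cr(X_N)\}=\{S_N\le\Sr\}$ be the coverage event, and write $V_i=\hat\up_{S_N,i}$.

\subsection{Coverage Given the Data}\label{app:key}

\begin{lemma}\label{lem:key}
Every choice of fits gives the same cutoff $\Sr$, and $\bP(A\mid\cD)=1-\alpha-V_N$.
\end{lemma}

\begin{proof}
Take fits $(\up,\eta)$ at $t$ and $(\up',\eta')$ at $t'$, and put $\delta=\up-\up'$. If $r_i>r_i'$, then $r_i>0$ or $r_i'<0$, and either case gives $\up_i\ge\up_i'$ by \eqref{eq:sign}. The same holds with the fits exchanged, so $\delta_i(r_i-r_i')\ge0$ for every $i$. Since $\Phi^\top\delta=0$, summing gives
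\begin{equation}\label{eq:key}
(t-t')\,\delta_N\ \ge\ \frac1\lambda\,\delta^\top\Psi\delta\ \ge\ 0.
\end{equation}
Hence, if some fit at $t'$ has test coefficient below $U$, so does every fit at every $t<t'$. This proves the first claim.

If $V_N<U$, then $S_N\le\Sr$ by \eqref{eq:cutoff}. Conversely, if $S_N\le\Sr$, then every fit at every $t<S_N$ has test coefficient below $U$. As $t\uparrow S_N$, a subsequence of these coefficient vectors converges in the cube. Its limit is a coefficient vector at $S_N$, so $V_N\le U$. Thus
\[
\{V_N<U\}\subseteq A\subseteq\{V_N\le U\}.
\]
Given $\cD$, both outer events have probability $1-\alpha-V_N$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:local}}\label{app:local}

Permuting the data permutes the $Z_i$ and the coordinates of the coefficient vectors at $S_N$, and hence the least values $V_i$. So the pairs $(Z_i,V_i)$ all have the same law. For a measurable set $B$ in the latent space, Fubini's theorem, Lemma~\ref{lem:key} and this symmetry give, in turn,
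\begin{align*}
\bE\big[\One\{W'\in B\}(1-\alpha-\One_A)\big]
&=\int_B\bE\big[\psi(w,Z_N)(1-\alpha-\One_A)\big]\,d\nu(w)\\
&=\int_B\bE\big[\psi(w,Z_N)V_N\big]\,d\nu(w)
=\int_B\frac1N\,\bE\Big[\sum_{i\in[N]}\psi(w,Z_i)V_i\Big]\,d\nu(w).
\end{align*}
Since $W'$ has density $p$, the last integrand divided by $p(w)$ is $\bE[1-\alpha-\One_A\mid W'=w]$. This is \eqref{eq:local}. \qed

\subsection{Proof of Theorem~\ref{thm:group}}

Let $G=\{i:T(X_i)=k\}$. By Lemma~\ref{lem:key} and the same symmetry,
\[
\bE\big[\One\{N\in G\}(1-\alpha-\One_A)\big]=\bE\big[\One\{N\in G\}V_N\big]=\frac1N\,\bE\sum_{i\in G}V_i.
\]
Every coefficient vector $\up$ at $S_N$ has $V_i\le\up_i$ for all $i$, and $\sum_{i\in G}\up_i=0$ because $\Phi^\top\up=0$. So $\sum_{i\in G}V_i\le0$, with equality exactly when every such $\up$ agrees with $V$ on $G$. Dividing by $\bP(N\in G)$ gives both claims. \qed

\subsection{Remaining Proofs}

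\begin{proof}[Proof of Proposition~\ref{prop:cutoff}]
Since $|(\Psi\up)_N|\le N$, the test coefficient is $1-\alpha$ for $t>N/\lambda$ and $-\alpha$ for $t<-N/\lambda$. So $\Sr$ is finite. Let $\delta$ be the difference of the coefficient vectors at $S_N$ and $\Sr$, and put
\[
h(z)=\sum_{i\in[N]}\delta_i\psi(z,Z_i),\qquad a=(\delta^\top\Psi\delta)^{1/2}.
\]
The Cauchy--Schwarz inequality for $\psi$ gives $|h(z)|\le a$ for every $z$. For $i\le n$ the two fits use the same score, so the inequality $\delta_i(r_i-r_i')\ge0$ reads $\delta_ih(Z_i)\le0$. As $|\delta_N|\le1$,
\[
a^2=\sum_{i\in[N]}\delta_ih(Z_i)\le\delta_Nh(Z_N)\le a.
\]
Thus $|h(w)|\le a\le1$, and the numerator in \eqref{eq:local} changes by at most $1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:unique}]
For (a), take $t=t'$ in \eqref{eq:key}. Then $\delta^\top\Psi\delta=0$, so $\delta=0$.

For (b), fix all the data except $S_N$. For each $t$, consider the interval between the least and greatest test coefficients at $t$. By \eqref{eq:key} these intervals have disjoint interiors, so only countably many have positive length. An atomless $S_N$ almost surely avoids the corresponding values of $t$. The test coefficient is therefore almost surely unique, and by exchangeability so is every other coefficient.
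\end{proof}

\end{document}
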